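# Recovering a matrix-variate integer-valued autoregression from its grand total

Claude

*Autonomous unpublished manuscript*

**Abstract.** Count tables are often released only as totals. This paper asks what the sum of all entries of a stationary $m\times n$ MAT-INAR($p$) process reveals about the hidden table. All thinning probabilities are assumed to lie in $(0,1)$. The innovation law is unknown, has finite mean, and gives the zero matrix a probability in $(0,1)$. For the Kronecker form of the model and almost all coefficients, the law of $2p+2$ consecutive totals determines $m$, $n$, $p$ and all coefficient matrices, up to relabelling, transposition and the usual scale factors. Four totals therefore suffice at order one, however large the table is. For this form we also characterize, with no exceptional set, the coefficients that can produce the same process of totals. When the left and right thinnings are instead applied in succession, the law of the whole process of totals determines almost every model, including its scale factors and innovation law. Finally, for the Kronecker form with Poisson innovations, generic coefficients and a compact parameter set, an estimator based on totals alone is strongly consistent and asymptotically normal.

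## 1 Introduction

Counts in criminology, epidemiology and insurance are commonly classified in two ways, such as by type of event and by region. Observed over time, they form a series of integer-valued matrices. For reasons of confidentiality or cost, the analyst may receive only one number per period, the grand total. It is natural to expect that the interactions among rows and columns are then lost.

For continuous data this expectation is correct. In the matrix autoregression $X_t=AX_{t-1}B^\top+E_t$ of Chen et al. (2021), replace $X_t$ by $UX_t$, where $U$ is invertible and $\mathbf 1^\top U=\mathbf 1^\top$. The total is unchanged, while $A$ becomes $UAU^{-1}$. If the error law is unknown, the totals cannot separate a continuum of models.

For count data, Xu, Yang and Zhu (2025) introduced left- and right-matricial thinning operators and the MAT-INAR($p$) process, a structured relative of the model of Latour (1997). Reduced-rank (Cui et al., 2025), signed (Cui and Hu, 2026) and negative binomial (Liu et al., 2026) matrix count models have also been proposed. These works take the whole table as data.

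Results on hidden components come from several directions. Blackwell and Koopmans (1957) studied functions of finite Markov chains, with an observation window that depends on the number of hidden states. Larédo et al. (2009) studied a multitype branching process with unobserved stages and found that only some parameters are identified. Barczy et al. (2018) obtained limit theorems for sums of independent copies of a multitype process. Closest in spirit is Hladký et al. (2024), who showed that the law of the whole family tree of a Poisson branching process determines its symmetric kernel up to fractional isomorphism. To our knowledge, the recovery of a thinning model from its total has not been studied.

Two difficulties arise. First, the totals show neither the cells nor the genealogy, and the size of the table is unknown. Second, the unknown innovation law is an infinite-dimensional nuisance parameter. Both are overcome by one feature of matricial thinning: a single individual can be copied into every cell at once. This isolates, within the generating function of the totals, a polynomial that is free of the innovation law. In the Kronecker form, its irreducible factors list the coefficients.

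Section 2 constructs this polynomial. Sections 3 and 4 give the identification results for the Kronecker and sequential forms. Section 5 treats estimation and order determination, Section 6 gives examples, and Section 7 concludes. The proofs are in the Supplement Material.

## 2 The grand total of a MAT-INAR($p$) process

### 2.1 Two forms of matricial thinning

Let $m,n\ge2$ and $d=mn$. The process and its total are

$$
Y_t=\sum_{l=1}^pA_l\circ_LY_{t-l}\circ_RB_l^\top+\mathcal E_t,\qquad S_t=\mathbf 1^\top Y_t\mathbf 1, \tag{1}
$$

where all counting series and innovations are independent. Write $\Phi_l=B_l\otimes A_l$. For cells $x=(k,h)$ and $y=(i,j)$, its entries are $\phi^{(l)}_{yx}=a^{(l)}_{ik}b^{(l)}_{jh}$.

As usual for thinning models (Dion et al., 1995), (1) is a branching process with immigration. An individual in cell $x$ at time $t$ contributes an independent *litter* to $Y_{t+l}$ for each $l\le p$. Let $F_{l,x}(s)$, $s\in\mathbb R^d$, be the probability generating function (pgf) of this litter, and put $F_l=(F_{l,x})_x$.

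Xu et al. (2025) write their model in two ways. In the **Kronecker form**, their equation (4), $\mathrm{vec}(Y_{t-l})$ is thinned by $\Phi_l$:

$$
F_{l,x}(s)=\prod_y\big(1-\phi^{(l)}_{yx}+\phi^{(l)}_{yx}s_y\big). \tag{2}
$$

In the **sequential form**, the two operators in their equation (3) act in turn. With the left operator first,

$$
F_{l,(k,h)}(s)=\prod_{i=1}^m\Big\{1-a^{(l)}_{ik}+a^{(l)}_{ik}\prod_{j=1}^n\big(1-b^{(l)}_{jh}+b^{(l)}_{jh}s_{(i,j)}\big)\Big\}. \tag{3}
$$

Applying the right operator first gives (3) for the transposed table. The two forms have the same conditional mean but different laws, so we treat both.

### 2.2 Admissible models

A branching model with $d\ge2$ cells and order $p\ge1$ is **admissible** if it satisfies the following conditions.

- **(A1)** Every litter takes values in $\{0,1\}^d$ and equals each of $\mathbf 0$ and $\mathbf 1$ with positive probability.
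- **(A2)** The companion matrix of the mean matrices $\Phi_1,\dots,\Phi_p$ has spectral radius below one.
- **(A3)** The innovations are i.i.d. with finite mean, and their pgf $g$ satisfies $0<g(\mathbf 0)<1$.

Condition (A1) means $0<\phi^{(l)}_{yx}<1$ in (2), and that all entries of $A_l,B_l$ lie in $(0,1)$ in (3). The innovations may be dependent across cells. We always use the stationary solution, which is the superposition of the families of all past immigrants. Primes refer to a second admissible model, whose size and order may differ from those of the first.

### 2.3 Probabilistic properties

For variables $z_0,z_1,\dots$, define vectors of polynomials by

$$
s_j=\mathbf 1\quad(j<0),\qquad s_{j,x}=z_j\prod_{l=1}^pF_{l,x}(s_{j-l})\quad(j\ge0). \tag{4}
$$

Put $\Pi(s)=\prod_xs_x$ and $K(s)=E\big[\prod_xs_x^{Y_{0,x}};\,S_1=\dots=S_{p-1}=0\big]$. The restriction in $K$ is void if $p=1$.

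**Proposition 1.** *In an admissible model, let all variables lie in $[0,1]$. With $z_j=1$ for $j\ge L$,*

$$
\Psi(z):=E\prod_{j=0}^{L-1}z_j^{S_{-j}}=\prod_{j\ge0}g(s_j). \tag{5}
$$

*Moreover, for every $r\ge0$,*

$$
E\Big[\zeta^{S_{-r-p}}\prod_{j=0}^rz_j^{S_{-j}};\ S_{-r-p+1}=\dots=S_{-r-1}=0\Big]=K\big(\zeta F_p(s_r)\big)\prod_{j=0}^rg(s_j). \tag{6}
$$

The next result removes the innovation law from the problem.

**Proposition 2.** *Suppose that $(S_1,\dots,S_L)$ has the same law in two admissible models, where $L\ge p+2$. Then $p'=p$, $d'=d$, and*

$$
\Pi(s_r)=\Pi(s'_r),\qquad g(s_r)=g'(s'_r)\qquad(0\le r\le L-p-1). \tag{7}
$$

*The first equality is an identity of polynomials, and the second holds on $[0,1]^{r+1}$.*

## 3 Identification in the Kronecker form

### 3.1 A window that does not depend on the dimension

Let $\delta_x=\phi^{(1)}_{xx}$ and $f_x(z)=F_{1,x}(z\mathbf 1)$. A *rectangle* consists of the four cells in two rows and two columns. We use three conditions.

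- **(G1)** For each $l$, the $d^2$ entries of $\Phi_l$ are distinct.
- **(G2)** Four distinct cells satisfy $\delta_{x_1}\delta_{x_2}=\delta_{y_1}\delta_{y_2}$ only if $\{x_1,x_2\}$ and $\{y_1,y_2\}$ are the diagonals of a rectangle.
- **(G3)** The $d$ polynomials $f_x$ are linearly independent.

**Theorem 1.** *Consider two admissible models in Kronecker form, the first satisfying (G1) and (G2). Suppose that $(S_1,\dots,S_{2p+2})$ has the same law in both. Then, after permuting the rows and columns of the second table and possibly transposing it,*

$$
(m',n',p')=(m,n,p),\qquad A'_l=c_lA_l,\quad B'_l=B_l/c_l\quad\text{for some }c_l>0.
$$

*If (G3) also holds and both innovation matrices have independent Poisson entries, then their mean matrices agree as well. Conditions (G1)–(G3) hold for Lebesgue almost all coefficients.*

No genericity is required of the second model. The factors $c_l$ do not appear in (2), so they would remain unknown even if the whole table were observed.

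### 3.2 The exact equivalence classes

We now drop all genericity conditions. Call two coefficient arrays of the same order **refinement equivalent** if the cells of both tables can be coloured so that:

1. each colour occurs equally often in the two tables;
2. for each lag $l$ and colour $c$, the multiset $\{\phi^{(l)}_{yx}:y\text{ has colour }c\}$ depends only on the colour of $x$, whichever table contains $x$.

This is the colour refinement equivalence of graph theory (Weisfeiler and Leman, 1968; Ramana et al., 1994), with thinning probabilities as edge labels.

**Theorem 2.** *For two coefficient arrays in Kronecker form that satisfy (A1) and (A2), the following are equivalent. All innovation laws are required to satisfy (A3).*

*(i) For some pair of innovation laws, $\{S_t\}$ and $\{S'_t\}$ have the same law.*

*(ii) For every innovation law of the first model, some innovation law of the second gives the same law of totals.*

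*(iii) The orders agree and the arrays are refinement equivalent.*

*In particular, if the columns of $\Phi_1$ are distinct as multisets, the law of $\{S_t\}$ determines all the $\Phi_l$ up to one relabelling of the cells.*

The last hypothesis holds whenever the $mn$ products of a column sum of $A_1$ and a column sum of $B_1$ are distinct.

## 4 Identification in the sequential form

The factors of (3) need not remain irreducible after substitution of (4), so a different argument is needed. It applies to arbitrary admissible litter laws.

Let $\psi_0=\mathbf 1$, $\psi_h=\mathbf 0$ for $h<0$, and $\psi_h=\sum_l\Phi_l^\top\psi_{h-l}$ for $h>0$. Thus $\psi_{h,x}$ is the mean response of the total, $h$ periods later, to one extra individual in cell $x$. Consider two conditions.

- **(N1)** The Jacobian matrix $DF_p(\mathbf 0)$ is nonsingular.
- **(N2)** The vectors $\psi_0,\psi_1,\dots$ span $\mathbb R^d$.

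**Theorem 3.** *Suppose that $\{S_t\}$ has the same law in two admissible models, the first satisfying (N1) and (N2).*

*(i) The models have the same order and, after a relabelling of cells, the same litter laws and innovation law.*

*(ii) Let the first model have the form (3), and let the second be a MAT-INAR model of either form. Then the second is sequential. After permuting its rows and columns and possibly transposing it, it has the form (3) with $A'_l=A_l$ and $B'_l=B_l$ for all $l$.*

*(iii) In either form, (N1) and (N2) hold for almost all coefficients. In the form (3), (N1) holds whenever $A_p$ and $B_p$ are strictly diagonally dominant by columns.*

**Remark 1.** Xu et al. (2025) impose $\|A_l\|_F=1$ to remove a scale ambiguity. This is only a normalization in the Kronecker form. In the sequential form it restricts the model, since under (N1) and (N2) even the totals determine $\|A_l\|_F$.

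## 5 Estimation and order determination

Consider the Kronecker form with independent Poisson innovations of mean matrix $\Lambda$. Fix the scales by $a^{(l)}_{11}=1$, and let $\theta$ collect the remaining entries of the $A_l$, the $B_l$ and $\Lambda$. For each triple $(m,n,p)$ in a finite list, choose a compact set of admissible parameters with positive entries. Let $\Theta$ be the disjoint union of these sets.

Let $\mu$ be an absolutely continuous probability measure on $[0,1]^L$. Following the empirical transform approach (Knight and Yu, 2002), define

$$
\widehat\Psi(z)=\frac1{T-L+1}\sum_{t=L}^T\prod_{j=0}^{L-1}z_j^{S_{t-j}},\qquad
\widehat\theta\in\mathop{\arg\min}_{\theta\in\Theta}\int(\widehat\Psi-\Psi_\theta)^2\,d\mu .
$$

By (5), $\Psi_\theta=\exp\{\sum_{j\ge0}\lambda^\top(s_j-\mathbf 1)\}$ with $\lambda=\mathrm{vec}(\Lambda)$. The series converges geometrically, and no hidden tables have to be enumerated.

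**Theorem 4.** *Let the true value $\theta_0$ be interior to its component of $\Theta$ and satisfy (G1)–(G3). Let $L\ge2p+2$, where $p$ is the true order. Suppose that $\Theta$ contains no other parameter obtained from $\theta_0$ by the permutations, transposition and rescaling of Theorem 1. Then $\widehat\theta\to\theta_0$ almost surely, so the selected $(m,n,p)$ is eventually correct. Moreover,*

$$
\sqrt T(\widehat\theta-\theta_0)\ \xrightarrow{\ d\ }\ N(\mathbf 0,J^{-1}\Omega J^{-1}),
$$

*where $J=\int\nabla\Psi_{\theta_0}\nabla\Psi_{\theta_0}^\top\,d\mu$ is positive definite, and*

$$
\Omega=\sum_{h\in\mathbb Z}\mathrm{Cov}(\eta_0,\eta_h),\qquad \eta_t=\int\prod_{j=0}^{L-1}z_j^{S_{t-j}}\,\nabla\Psi_{\theta_0}(z)\,d\mu(z).
$$

Here $\nabla$ is the gradient in $\theta$. The nonsingularity of $J$ is part of the conclusion. No penalty is needed for order selection because compactness keeps the coefficients away from zero.

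## 6 Examples

**The offence model.** In the MAT-INAR(2) fit of Xu et al. (2025, Section 7), $\widehat A_1$ has column sums $0.554$ and $0.301$, and $\widehat B_1$ has column sums $0.846$ and $0.477$. The four products are about $0.469$, $0.264$, $0.255$ and $0.144$. All fitted coefficients lie in $(0,1)$, and all column sums of $\widehat\Phi_1+\widehat\Phi_2$ are below one. By Theorem 2, under (A3) the law of the monthly total determines both matrices $\widehat\Phi_l$ up to a relabelling of the four cells.

**A symmetric model.** In Scenario A of the same paper, all columns of $\Phi_1$ are equal as multisets. Then $s_{j,x}$ does not depend on $x$, and the totals depend on $\Lambda$ only through the sum of its entries.

**Different models with the same totals.** Let $p=1$, $(m,n)=(2,3)$ and $q=1/2$. Take circulant matrices with first columns

$$
A:\tfrac13(1,q),\qquad B:\tfrac13(1,q^2,q^4),\qquad A':\tfrac13(1,q^3),\qquad B':\tfrac13(1,q,q^2).
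$$

Every column of $B\otimes A$ and of $B'\otimes A'$ is an arrangement of $\frac19(1,q,\dots,q^5)$. A single colour gives refinement equivalence. The mechanism is that of nonstandard dice (Gallian and Rusin, 1979).

**Zero coefficients.** Let $p=1$, $B=I$ and $A=\left(\begin{smallmatrix}0&a_2\\a_1&0\end{smallmatrix}\right)$, and take independent Poisson innovations whose means have row sums $\lambda_1,\lambda_2$. Every family is a single line of descent. The mean number of immigrants per period whose line survives $h$ steps is $(\lambda_1+\lambda_2)(a_1a_2)^k$ for $h=2k$, and $(\lambda_1a_1+\lambda_2a_2)(a_1a_2)^k$ for $h=2k+1$. The law of the totals therefore depends on four parameters through only three numbers. Hence (A1) cannot simply be removed from Theorem 2.

## 7 Conclusions

For admissible MAT-INAR models with generic coefficients, the law of the grand total determines the coefficient matrices as well as the law of the whole table does, apart from labels and orientation. In the Kronecker form, $2p+2$ consecutive totals suffice, and colour refinement describes exactly which coefficients can be confused.

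These results concern identification and asymptotics. We give no finite-sample guarantee, and the variance in Theorem 4 may be very large for large tables. Its growth with $m$ and $n$, the shortest sufficient window, and a dimension-free window for the sequential form remain open.

## Supplement Material

We use three elementary properties of (4).

First, $s_j=\mathbf 1$ when all variables equal one. Second,

$$
s_{j,x}(1,z_1,\dots,z_j)=s_{j-1,x}(z_1,\dots,z_j), \tag{8}
$$

so $s_{j,x}$ determines $s_{j-1,x}$. Third, if $z_j=1$ and the preceding $p$ vectors lie in $[0,1]^d$, then

$$
\mathbf 0\le\mathbf 1-s_j\le\sum_l\Phi_l^\top(\mathbf 1-s_{j-l}). \tag{9}
$$

Transposing every $\Phi_l$ leaves the spectrum of the companion matrix unchanged. By (A2), the recursion with inputs $z_j=1$ therefore converges geometrically to $\mathbf 1$, uniformly over starting values in $[0,1]^{dp}$.

### A Proofs of Propositions 1 and 2

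**Proof of Proposition 1.** Take an individual in cell $x$ at time $-j$. Conditioning on its litters shows by induction that $s_{j,x}$ is the joint pgf of the sizes of its family at times $0,-1,\dots,-j$. The immigrants at time $-j$ thus contribute the factor $g(s_j)$, and independence gives (5).

For (6), condition on the tables up to time $-r-1$. On the stated event, the only litters that these individuals can still deliver are the lag-$p$ litters of those present at time $-r-p$. Such an individual in cell $x$ contributes $\zeta F_{p,x}(s_r)$. Later immigrants contribute $\prod_{j\le r}g(s_j)$. Taking expectations and using stationarity gives (6). ∎

**Proof of Proposition 2.** *Step 1: the order.* The variable $S_0$ is unbounded. Indeed, with positive probability an immigrant arrives at time $-r$ and all lag-one litters in its family up to time $0$ are full, which gives $S_0\ge d^r$. Also, any finite run of zero totals has positive probability given the past.

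Let $q=\min(p,p')$. Then

$$
\pi_k=P(S_{q+1}=0\mid S_0=k,\ S_1=\dots=S_q=0)
$$

is defined for infinitely many $k$. It is the same in both models, because $q+2\le L$. In a model of order $q$, it equals the positive constant $g(\mathbf 0)$. In a model of larger order, $\pi_k\le\{\max_xF_{q+1,x}(\mathbf 0)\}^k\to0$. Hence $p=p'$.

*Step 2: separating the two factors in (6).* For $r\le L-p-1$, the left side of (6) is the same in both models. So is $K(\mathbf 0)=P(S_0=\dots=S_{p-1}=0)>0$. Setting $\zeta=0$ identifies the positive function $\prod_{j\le r}g(s_j)$. Division then identifies $g(s_r)$ and $K(\zeta F_p(s_r))$.

*Step 3: the leading coefficient.* Choose $k\ge1$ with $P(S_0=k,\ S_1=\dots=S_{p-1}=0)>0$. The homogeneous part $K_k$ of degree $k$ of $K$ is a nonzero polynomial with nonnegative coefficients, and so is $K'_k$. Comparing coefficients of $\zeta^k$ gives the polynomial identity

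$$
K_k(F_p(s_r))=K'_k(F'_p(s'_r)).
$$

Write $s_r=z_rw_r$, where $w_r$ does not involve $z_r$. By (A1), the term of highest degree in $F_{p,x}(s)$ is $\gamma_x\Pi(s)$, with $\gamma_x>0$. The left side therefore has degree $kd$ in $z_r$, with leading coefficient

$$
K_k(\gamma)\,\Pi(w_r)^k,\qquad K_k(\gamma)>0. \tag{10}
$$

The same holds on the right, so $d=d'$. Setting all variables to one gives $K_k(\gamma)=K'_k(\gamma')$. Taking $k$th roots at positive values of the variables gives $\Pi(w_r)=\Pi(w'_r)$, which proves (7). ∎

### B Proofs of Theorems 1 and 2

**Lemma 1.** *Let $0<\phi<1$ and $j\ge0$. The polynomial $f=1-\phi+\phi s_{j,y}$ is irreducible, and it determines $j$, $\phi$ and $s_{j,y}$. Two such polynomials, possibly from different models, are proportional only if they are equal.*

**Proof.** The polynomial has degree one in $z_j$, and its constant term as a polynomial in $z_j$ is the nonzero number $1-\phi$. In any factorization one factor is free of $z_j$. That factor divides $1-\phi$ and is therefore constant. The last variable occurring in $f$ is $z_j$, and $f(\mathbf 0)=1-\phi$. This determines $j$, $\phi$ and then $s_{j,y}$. The last claim follows from $f(\mathbf 1)=1$. ∎

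In the Kronecker form,

$$
s_{r,x}=z_r\prod_{l=1}^{\min(p,r)}\prod_y\big(1-\phi^{(l)}_{yx}+\phi^{(l)}_{yx}s_{r-l,y}\big). \tag{11}
$$

Unique factorization and Lemma 1 give two facts for each $l\le\min(p,r)$.

- **(F1)** The polynomial $s_{r,x}$ determines the multiset $\{(\phi^{(l)}_{yx},s_{r-l,y})\}_y$.
- **(F2)** The polynomial $\Pi(s_r)$ determines the multiset $\{(\phi^{(l)}_{yx},s_{r-l,y})\}_{x,y}$.

**Proof of Theorem 1.** *Step 1: matching the cells.* Proposition 2 gives $p'=p$, $d'=d$ and $\Pi(s_{p+1})=\Pi(s'_{p+1})$. By (F2) with $l=1$, the multisets $\{s_{p,y}\}_y$ and $\{s'_{p,y}\}_y$ agree.

By (G1) and (F1), the polynomials $s_{1,y}$ are distinct. By (8), the $s_{j,y}$ are then distinct for each $j\ge1$. Identify the cells of the two models so that $s'_{p,y}=s_{p,y}$. By (8), $s'_j=s_j$ for all $j\le p$.

*Step 2: matching the entries.* Fix $l$. Fact (F1) with $r=p$ shows that column $x$ of $\Phi'_l$ is an arrangement of column $x$ of $\Phi_l$. Fact (F2) with $r=p+1$ shows the same for row $y$, because $s_{p+1-l,y}$ identifies $y$. Thus the number $\phi'^{(l)}_{yx}$ occurs both in row $y$ and in column $x$ of $\Phi_l$. By (G1), it equals $\phi^{(l)}_{yx}$.

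*Step 3: matching the grids.* In each rectangle of the second table, the products of $\delta$ along the two diagonals agree. By (G2), it is a rectangle of the first table with the same diagonals.

Since $m',n'\ge2$, any two cells of the second table form a side or a diagonal of some rectangle. Call two cells collinear if they share a row or a column. It follows that two cells are collinear in one table exactly when they are collinear in the other.

The rows and columns are the maximal sets of pairwise collinear cells. Two distinct such sets are disjoint exactly when both are rows or both are columns. Hence the grids agree up to permutations and transposition. The equality $B'_l\otimes A'_l=B_l\otimes A_l$ now gives the factors $c_l$.

*Step 4: the Poisson means.* We have $s_{1,x}=z_1f_x(z_0)$, and (7) gives $(\lambda-\lambda')^\top(s_1-\mathbf 1)=0$. The coefficient of $z_1$ is $\sum_x(\lambda_x-\lambda'_x)f_x(z_0)$, so (G3) gives $\lambda=\lambda'$.

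*Step 5: genericity.* Each equality forbidden by (G1) equates two different monomials in the coefficients. For (G2), the two monomials coincide only if the two pairs of cells have the same multiset of rows and the same multiset of columns. For four distinct cells, this means that they are the diagonals of a rectangle. So (G1) and (G2) fail only on a null set.

For (G3), consider the determinant of the coefficients of $(z-1)^0,\dots,(z-1)^{d-1}$ in the $f_x$. It is a polynomial in $A_1,B_1$. Take $a^{(1)}_{ik}=\alpha_k$ and $b^{(1)}_{jh}=\beta_h$ with all products $\alpha_k\beta_h$ distinct. Then $f_{(k,h)}=\{1+\alpha_k\beta_h(z-1)\}^d$, and the determinant is a nonzero multiple of a nonzero Vandermonde determinant. Hence it vanishes only on a null set. ∎

**Proof of Theorem 2.** Clearly (ii) implies (i).

Assume (i). Proposition 2 gives $p=p'$ and $d=d'$. Together with (F2), it shows that $\{s_{r,y}\}_y=\{s'_{r,y}\}_y$ as multisets for every $r$.

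Partition the $2d$ cells of the two tables according to their polynomial at level $r$. By (8), each partition refines the preceding one, so they are constant from some level $r_0\ge0$ onward. Use the final classes as colours. The multiset equality gives condition 1.

Cells of the same colour have the same polynomial at level $r_0+p$. Apply (F1) at that level. Since $r_0+p-l\ge r_0$, the polynomial $s_{r_0+p-l,y}$ records exactly the colour of $y$. This gives condition 2, and proves (iii).

Assume (iii). Induction in (11) shows that the polynomial at each level depends only on the colour of the cell. Transport the innovation law along a colour-preserving bijection, which exists by condition 1. Then $g(s_j)=g'(s'_j)$ for all $j$, and (5) gives (ii).

Finally, cells of the same colour have equal columns of $\Phi_1$ as multisets. If these columns are distinct, each colour occurs once in each table, and condition 2 says that the arrays agree after relabelling. ∎

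### C Proof of Theorem 3

Proposition 2 gives $p=p'$, $d=d'$ and (7) for all $r$. Call $(s,s')$ *attainable* if it equals $(s_r(z),s'_r(z))$ for some $r\ge0$ and some real $z$. Rescaling $z_r$ shows that real multiples of attainable pairs are attainable. The main task is to show that all attainable pairs satisfy one linear relation $s=Cs'$.

*Step 1: each $s'$ is paired with finitely many $s$.* Put $z_{r+1}=\dots=z_{r+p-1}=0$ and $z_{r+p}=1$. Then $\Pi(s_{r+p})$ is a positive constant times $\Pi(F_p(s_r))$. Evaluation at $z_0=\dots=z_r=1$ shows that the constant is the same in both models. Hence

$$
\Pi(F_p(\zeta s))=\Pi(F'_p(\zeta s'))\qquad(\zeta\in\mathbb R)
$$

for every attainable pair. So $s'$ determines the values $\chi_k(s)$, $1\le k\le d^2$, of the homogeneous parts of $\Pi\circ F_p$.

Suppose all $\chi_k$ vanish at some $s\in\mathbb C^d$. Then $\prod_xF_{p,x}(\zeta s)$ is a nonzero constant, so every factor is constant in $\zeta$. Thus $DF_p(\mathbf 0)s=\mathbf 0$, and (N1) gives $s=\mathbf 0$. By homogeneity, $\max_k|\chi_k(s)|^{1/k}\ge c\|s\|$ for some $c>0$. The fibres of $(\chi_k)_k$ are therefore compact algebraic subsets of $\mathbb C^d$, and hence finite.

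*Step 2: a choice of inputs.* View (4) as a recursion for the state $\sigma=(s_j,\dots,s_{j-p+1})\in\mathbb R^{dp}$ with scalar input $z_j$. This is the viewpoint of realization theory (Sontag, 1979). Let $R_u(\sigma)$ be the state reached from $\sigma$ under a finite input sequence $u$, and define $R'_u$ likewise. Let $e$ be the largest rank of $\partial_uR'_u(\mathbf 1)$ over all real input sequences of all lengths.

The largest rank of $\partial_uR'_u(\mathbf 0)$ is also $e$. It is at most $e$ because $p$ zero inputs lead from $\mathbf 1$ to $\mathbf 0$. It is at least $e$ because, by (9), a long run of ones leads from $\mathbf 0$ arbitrarily close to $\mathbf 1$, and rank is lower semicontinuous. Fix a length at which $\partial_uR'_u(\mathbf 0)$ attains rank $e$. It then has this rank for all $u$ outside a proper algebraic set.

In the first model, one step with input $z$ has Jacobian determinant

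$$
\pm z^d\det DF_p(\sigma_p)\prod_{l<p}\Pi(F_l(\sigma_l))
$$

at the state $(\sigma_1,\dots,\sigma_p)$. Under small inputs, the orbit of $\mathbf 0$ stays near $\mathbf 0$. By (N1), $\partial_\sigma R_u(\mathbf 0)$ is then invertible if all inputs are small and nonzero. Its determinant is thus a nonzero polynomial in $u$.

We can therefore fix one sequence $u^0$ at which $M=\partial_\sigma R_u(\mathbf 0)$ is invertible and $N'=\partial_uR'_u(\mathbf 0)$ has rank $e$. At the same point, put $M'=\partial_\sigma R'_u(\mathbf 0)$ and $N=\partial_uR_u(\mathbf 0)$.

*Step 3: linearity.* Let $(s,s')=(s_r(z),s'_r(z))$ be attainable, and write $\iota s=(\mathbf 0,\dots,\mathbf 0,s)\in\mathbb R^{dp}$. Define

$$
H(\varepsilon,u)=R_u(\varepsilon\iota s),\qquad H'(\varepsilon,u)=R'_u(\varepsilon\iota s').
$$

Both states are reached from $\mathbf 1$ by the inputs $z_0,\dots,z_{r-1},\varepsilon z_r$, followed by $p-1$ zeros and then $u$. Hence $DH'$ has rank at most $e$ everywhere, and exactly $e$ near $(0,u^0)$.

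By the constant rank theorem, the level set of $H'$ through $(0,u^0)$ is locally a connected manifold with tangent space $\ker DH'$. Corresponding blocks of $H$ and $H'$ are attainable pairs. By Step 1, $H$ takes finitely many values on this manifold, so it is constant there. Therefore $\ker DH'\subseteq\ker DH$ at $(0,u^0)$.

At that point $DH'=(M'\iota s',\,N')$ has the same rank as $N'$, so $M'\iota s'$ lies in the range of $N'$. With $N'^+$ the Moore–Penrose inverse, the vector $(1,-N'^+M'\iota s')$ lies in $\ker DH'$. It therefore lies in the kernel of $DH=(M\iota s,\,N)$, which gives

$$
\iota s=M^{-1}NN'^+M'\iota s'.
$$

The four matrices do not depend on the pair. Thus $s=Cs'$ for one fixed $d\times d$ matrix $C$.

*Step 4: $C$ is a permutation.* Differentiating (4) gives $\partial s_r/\partial z_{r-h}=\psi_h$ at $z=\mathbf 1$. By (N2), we may fix $r$ such that this Jacobian has rank $d$. The values of $s_r$ then fill an open set, so $C$ is invertible.

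By (7), $\Pi(C^{-1}s)=\Pi(s)$ identically. Unique factorization shows that the coordinates of $C^{-1}s$ are multiples of distinct coordinates of $s$. Since $(\mathbf 1,\mathbf 1)$ is attainable, all multipliers equal one. Relabel the cells so that $s'_j=s_j$ for all $j$.

*Step 5: proof of (i).* Keep this $r$, and suppose inductively that the litter laws agree at all lags below $l$. Cancelling their factors and $z_{r+l}$ in $s_{r+l,x}=s'_{r+l,x}$ leaves

$$
F_{l,x}(s_r)\,U=F'_{l,x}(s_r)\,U',
$$

where $U,U'$ are nonzero polynomials in $z_0,\dots,z_{r-1}$ only. Setting $z_r=0$ shows that $U/U'$ is constant, and setting all variables to one shows that the constant is one. Since $s_r$ fills an open set, $F_{l,x}=F'_{l,x}$.

A nonzero minor of the Jacobian of $s_r$ cannot vanish throughout $(0,1)^{r+1}$. So the image of this cube contains an open subset of $(0,1)^d$. On that subset $g=g'$ by (7), and analyticity completes the proof of (i).

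*Step 6: proof of (ii).* Under (3), let $(\xi_{ij})$ be the lag-$l$ litter of an individual in cell $(k,h)$. Entries in different rows are independent. For $j_1\ne j_2$,

$$
E\xi_{ij}=a^{(l)}_{ik}b^{(l)}_{jh},\qquad \frac{E\xi_{ij_1}\,E\xi_{ij_2}}{E(\xi_{ij_1}\xi_{ij_2})}=a^{(l)}_{ik}<1. \tag{12}
$$

Thus two entries are correlated exactly when they share a row. Under (2) all entries are independent. By (i), the second model is therefore sequential, and after a possible transposition it has the form (3) with the same rows as the first. Number these rows alike. Then (12) gives $A'_l=A_l$.

Let cell $(i,j)$ lie in column $\tau_i(j)$ of the second table. By (12),

$$
b^{(l)}_{jh}=b'^{(l)}_{\tau_i(j),\tau_k(h)}\qquad\text{for all }i,k.
$$

If $\tau_k(h)=\tau_1(h_1)$, then columns $h$ and $h_1$ of $B_p$ coincide, so $F_{p,(1,h)}=F_{p,(1,h_1)}$. Condition (N1) forces $h=h_1$. Hence all the $\tau_k$ are equal, and $B'_l=B_l$ after one permutation of the columns of the table.

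*Step 7: proof of (iii).* Omit the superscript $p$ and put $q_h=\prod_j(1-b_{jh})$. By the chain rule applied to (3), $DF_p(\mathbf 0)$ is a product of two matrices, each block diagonal in a suitable ordering. Up to transposition and positive diagonal factors, their blocks are

$$
\Big(\frac{a_{ik}}{1-(1-q_h)a_{ik}}\Big)_{i,k}\quad(1\le h\le n)\qquad\text{and}\qquad\Big(\frac{b_{jh}}{1-b_{jh}}\Big)_{j,h}.
$$

For $0\le t\le1$, the map $v\mapsto v/(1-tv)$ multiplies larger entries by factors that are at least as large. It therefore preserves strict diagonal dominance by columns, which gives the stated criterion. Under (2) the relevant matrix is $(\phi_{yx}/(1-\phi_{yx}))$, and the same argument applies when $\Phi_p$ is strictly diagonally dominant by columns. In both forms, $\det DF_p(\mathbf 0)$ is thus a nonzero polynomial in the coefficients.

The determinant of $(\psi_0,\dots,\psi_{d-1})$ is also a polynomial in the coefficients. It is a nonzero Vandermonde determinant when $\Phi_l=0$ for $l>1$ and $B_1\otimes A_1$ is diagonal with distinct diagonal entries. Both conditions therefore hold almost everywhere. ∎

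### D Proof of Theorem 4

*Step 1: analyticity.* Fix $\theta^*\in\Theta$. For every $\theta$, the step of (4) with input one fixes the state $\mathbf 1$. At $\theta^*$ its derivative there has spectral radius below one. In a suitable norm it therefore contracts a small complex ball about $\mathbf 1$, uniformly for complex $\theta$ near $\theta^*$.

By (9), at $\theta^*$ the state enters the concentric ball of half the radius after a fixed number of steps, uniformly in $z\in[0,1]^L$. By continuity it enters the full ball for all $(\theta,z)$ in a complex neighbourhood of $\{\theta^*\}\times[0,1]^L$. There the series $\sum_j\lambda^\top(s_j-\mathbf 1)$ converges uniformly. Hence $\Psi_\theta(z)$ is jointly analytic.

*Step 2: mixing.* Let $S_t^+$ count the members at time $t$ of the families founded after time $0$. This process is independent of $(Y_t)_{t\le0}$. By (A2), for some $\varrho<1$,

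$$
P(S_t\ne S_t^+\text{ for some }t\ge h)\le\sum_{t\ge h}E(S_t-S^+_t)=O(\varrho^h).
$$

Thus $\{S_t\}$ is strongly mixing at a geometric rate, and in particular ergodic.

*Step 3: consistency.* Let $\|\cdot\|$ be the norm of $L^2(\mu)$. The ergodic theorem, Fubini's theorem and bounded convergence give $\|\widehat\Psi-\Psi_{\theta_0}\|\to0$ almost surely. By the definition of $\widehat\theta$,

$$
\|\Psi_{\widehat\theta}-\Psi_{\theta_0}\|\le2\|\widehat\Psi-\Psi_{\theta_0}\|.
$$

If $\|\Psi_\theta-\Psi_{\theta_0}\|=0$, the two analytic functions agree on a set of positive measure and hence everywhere. Theorem 1 then gives $\theta=\theta_0$. Continuity and compactness yield $\widehat\theta\to\theta_0$.

*Step 4: $J$ is positive definite.* Suppose $v^\top Jv=0$, and let a dot denote the derivative at $\theta_0$ in the direction $v$. By analyticity, $\dot\Psi\equiv0$ on $[0,1]^L$.

For $r\le p+1$, the left side of (6) is a value of $\Psi_\theta$. Step 2 of the proof of Proposition 2 therefore expresses $g(s_1)$ and $K(\zeta F_p(s_{p+1}))$ as products and quotients of positive values of $\Psi_\theta$. Both have derivative zero in the direction $v$.

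Differentiating in $\zeta$ at zero, the same is true of $K_1(F_p(s_{p+1}))$. This is a polynomial in $z$ of bounded degree, so each of its coefficients has derivative zero. Since the innovations are Poisson, $K_1\ne0$. By (10), the coefficient of $z_{p+1}^d$ is $K_1(\gamma)\Pi(w_{p+1})$. Evaluating at $z=\mathbf 1$ shows that $K_1(\gamma)$ has derivative zero, and hence so does $\Pi(w_{p+1})$.

Now $\Pi(w_{p+1})$ is the product of the $pd^2$ polynomials

$$
f=1-\phi^{(l)}_{yx}+\phi^{(l)}_{yx}s_{p+1-l,y}.
$$

By Lemma 1 and (G1), they are irreducible and pairwise nonproportional. The product rule then shows that each $f$ divides $\dot f$. The total degree of $f$ does not depend on $\theta$, because all thinning probabilities lie in $(0,1)$. So $\dot f=cf$ for a constant $c$. Since $f(\mathbf 1)=1$ for all $\theta$, we have $c=0$. Evaluation at $z=\mathbf 0$ gives $\dot\phi^{(l)}_{yx}=0$.

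The normalization $a^{(l)}_{11}=1$ now gives $\dot B_l=0$ and then $\dot A_l=0$. Finally, the vanishing derivative of $g(s_1)$ reads $\dot\lambda^\top(s_1-\mathbf 1)=0$, so (G3) gives $\dot\lambda=\mathbf 0$. Hence $v=\mathbf 0$.

*Step 5: normality.* Almost surely, $\widehat\theta$ is eventually interior and satisfies $\int(\widehat\Psi-\Psi_{\widehat\theta})\nabla\Psi_{\widehat\theta}\,d\mu=\mathbf 0$. Expanding about $\theta_0$ and using Steps 1 and 3,

$$
\{J+o(1)\}(\widehat\theta-\theta_0)=\int(\widehat\Psi-\Psi_{\theta_0})\nabla\Psi_{\theta_0}\,d\mu=\frac1{T-L+1}\sum_{t=L}^T(\eta_t-E\eta_t).
$$

A bounded stationary sequence with summable strong mixing coefficients satisfies the central limit theorem, with limiting variance equal to the sum of its autocovariances (Ibragimov, 1962). By Step 2, this applies to every linear combination of the components of $\eta_t$. The Cramér–Wold device and Step 4 complete the proof. ∎
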